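\documentclass[sigconf,nonacm]{acmart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\sloppy
\title{An Asymptotic Approximation Scheme for Drone Delivery Packing with a Fixed Number of Flight Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \textit{drone-delivery packing problem} (DDP), each delivery has a time interval and an energy cost. A drone can serve deliveries with disjoint intervals up to its battery budget, and the number of drones is to be minimized. This is bin packing with an interval conflict graph. Jana and Mandal asked for an asymptotic polynomial time approximation scheme (APTAS) for DDP. We give one for every fixed number $k$ of distinct flight durations. For fixed $k$ and $\eps>0$, our algorithm is deterministic, runs in polynomial time and uses at most $(1+\eps)\OPT+1$ drones. The launching times, the costs and the values of the $k$ durations are arbitrary. In particular, bin packing with conflicts has an APTAS on proper interval graphs and on threshold graphs. We also prove two limits, assuming $P\neq NP$. For no $\gamma>0$ is an additive error $\mathcal{O}(\OPT^{1-\gamma})$ achievable, even when $k=1$. If the number of durations is unrestricted, there is no APTAS, even when the durations are arbitrarily close to each other.
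\end{abstract}

\maketitle

\section{Introduction}

A delivery truck on a fixed route can serve as a moving base for drones. A drone leaves the truck with a parcel, visits a customer and rejoins the truck further along the route. Drones are expensive, so the operator wants to carry as few as possible. Two things limit the work of a drone: its flights must not overlap in time, and together they must not exhaust its battery.

\vspace{1mm}
\noindent\textit{Challenges:}
Either limit alone is well understood. The first is interval graph colouring. The second is bin packing, whose approximation schemes let an item take the place of a slightly larger one. With both limits this exchange fails, because the cheaper delivery may happen at the wrong time. Even when all flights last equally long, times and costs can lock each other, so that a fully loaded drone has almost no alternative deliveries (Section~\ref{sec:hard}). Cheap deliveries are a second difficulty. They cannot be left until the end, since a set of negligible total cost may need as many drones as the whole instance.

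\vspace{1mm}
\noindent\textit{Drone-delivery packing problem:}
Jana and Mandal~\cite{JM} formulated this task as the drone-delivery packing problem (DDP). They proved it NP-hard and gave an algorithm with at most $2\OPT+\omega$ drones, where $\omega$ is the largest number of simultaneous flights. They left the design of an APTAS open. We show that an APTAS exists whenever the flights have a bounded number of distinct durations. This holds, for example, when each flight is booked for a whole number of minutes up to a fixed maximum.

\vspace{1mm}
\noindent{\bf Contributions.}
\begin{itemize}
\item For every fixed $k$ and $\eps>0$, we give a deterministic polynomial time algorithm that uses at most $(1+\eps)\OPT+1$ drones on instances with at most $k$ distinct durations (Theorem~\ref{thm:main}). This is our main result. The degree of the polynomial depends on $k$ and $\eps$.
\item As a consequence, bin packing with conflicts has an APTAS on proper interval graphs and on threshold graphs (Corollary~\ref{cor}).
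\item We show that two natural strengthenings fail unless $P=NP$ (Theorem~\ref{thm:hard}). The error cannot be reduced to $\mathcal{O}(\OPT^{1-\gamma})$, even for one duration. The bound on the number of durations cannot be replaced by a bound on their ratio.
\end{itemize}

\vspace{1mm}
\noindent{\bf Related Work.}
\textit{Murray and Chu}~\cite{MC} studied the joint routing of a truck and a drone. \textit{Betti Sorbelli et al.}~\cite{BS} fixed the route and maximized the reward of a given fleet. In a sequel to~\cite{JM}, \textit{Jana and Mandal}~\cite{JM2} added battery stations. For DDP itself they obtained the ratio $2+\psi$, where $\psi\ge0$ depends on the spread of the costs.

Bin packing has an APTAS by \textit{Fernandez de la Vega and Lueker}~\cite{FL}, and \textit{Hoberg and Rothvoss}~\cite{HR} achieved additive error $\mathcal{O}(\log\OPT)$. \textit{Jansen and \"Ohring}~\cite{JO} began the study of approximation with a conflict graph. For interval graphs, \textit{Epstein and Levin}~\cite{EL} gave a $7/3$-approximation. We know of no better published ratio for all proper interval graphs. Approximation schemes are known for graphs of bounded degeneracy, by \textit{Jansen}~\cite{Ja}, and for disjoint unions of cliques, by \textit{Doron-Arad, Kulik and Shachnai}~\cite{DKS}. The latter graphs are a special case of $k=1$. \textit{Doron-Arad and Shachnai}~\cite{DS} ruled out an APTAS for bipartite and split graphs, and gave a $(1+2/e)$-approximation for split graphs, which include threshold graphs. \textit{Bacci and Nicoloso}~\cite{BN} observed that the usual benchmark instances have threshold conflict graphs.

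We use several known ideas. These are linear grouping~\cite{FL}, counting the fractional variables of a basic solution~\cite{LST}, treating bins with spare capacity apart from bins with few items~\cite{BEK}, and cutting a graph into small pieces by separators~\cite{LT}. Our graph of groups is a red graph in the sense of twin-width~\cite{BKTW}. To find its separators we order objects by size, as \textit{Dvo\v{r}\'ak, McCarty and Norin}~\cite{DMN} do for convex shapes.

\vspace{1mm}
\noindent{\bf Roadmap.}
Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:hard} proves the two limits. Section~\ref{sec:algo} presents the scheme and can be read independently of Section~\ref{sec:hard}. Section~\ref{sec:concl} concludes.

\section{Model and Preliminaries}\label{sec:model}

\noindent\textbf{Model:}
Delivery $j\in\{1,\dots,n\}$ has a closed interval $I_j=[t_j^L,t_j^R]$ and a cost $c_j\in(0,B]$, where $B$ is the battery budget. All numbers are rational. Its \textit{launching time} is $t_j^L$ and its \textit{duration} is $t_j^R-t_j^L$. We identify deliveries with their intervals and write $I$ for the set of all of them. Two intervals \textit{conflict} if they intersect, and are \textit{compatible} otherwise. A set $S\subseteq I$ is \textit{feasible} if its members are pairwise compatible and its total cost $c(S)$ is at most $B$.

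\vspace{1mm}
\noindent{\bf Graph.}
The conflict graph joins conflicting intervals. For $Z\subseteq I$, let $\omega(Z)$ be the largest number of intervals of $Z$ with a common point. This maximum is attained at a launching time of $Z$. The greedy algorithm splits $Z$ into $\omega(Z)$ compatible sets, called colour classes.

\begin{definition}[DDP]
{\em Partition $I$ into as few feasible sets as possible, one for each drone. The minimum is denoted by $\OPT$.}
\end{definition}

Clearly $\omega(I)\le\OPT$ and $c(I)\le B\cdot\OPT$. The next lemma is a variant of the colouring bound of~\cite{JM}.

\begin{lemma}\label{lem:clean}
Every $Z\subseteq I$ splits into at most $\omega(Z)+4c(Z)/B$ compatible sets, each of which is a single interval or has cost at most $B/2$.
\end{lemma}
\begin{proof}
Put each interval of cost above $B/4$ in its own set, and colour the rest. Cut each colour class greedily, closing a set as soon as its cost exceeds $B/4$. All sets except one per colour cost more than $B/4$.
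\end{proof}

\noindent{\bf Separators.}
A \textit{$K_h$-minor of depth $r$} consists of $h$ disjoint connected subgraphs of radius at most $r$, called branch sets, with an edge between every two of them. We use the following result.

\begin{theorem}[Plotkin, Rao and Smith~\cite{PRS}]\label{thm:prs}
Given a graph on $N$ vertices and positive integers $l,h$, one can find in polynomial time either a $K_h$-minor of depth $\mathcal{O}(l\log N)$, or $\mathcal{O}(N/l+lh^2\log N)$ vertices whose removal leaves components of size at most $2N/3$.
\end{theorem}

\section{Problem Hardness}\label{sec:hard}

Both limits use the same construction. Take positive integers $N$, $V$ and $\ell>2N$. Put $W=(V+1)(N+1)$ and $B=4W+V$. There are four layers of $M$ deliveries each. Every delivery has a \textit{value} $v\in\{0,\dots,V\}$ and one of the following forms, where $x,z\in\{1,\dots,N\}$.

\begin{center}\small
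\begin{tabular}{lll}
layer & interval & cost\\ \hline
head $x$ & $[2x-\ell,\,2x]$ & $W-(V+1)x+v$\\
link $(x,z)$ & $[2x+1,\,2z+1+\ell]$ & $W+(V+1)(x-z)+v$\\
tail $z$ & $[2z+2+\ell,\,2z+2+2\ell]$ & $W+(V+1)z+v$\\
filler & $[4\ell,\,5\ell]$ & $W+v$
\end{tabular}
\end{center}

Each layer is a clique, so a drone serves at most one delivery per layer. Call a drone \textit{full} if it serves four.

\begin{lemma}\label{lem:lock}
A head $x'$, a link $(x,z)$, a tail $z'$ and a filler form a feasible set if and only if $x'=x$, $z'=z$ and their values sum to at most $V$. A solution with $M+e$ drones has at least $M-3e$ full drones.
\end{lemma}
\begin{proof}
The four intervals are compatible exactly when $x'\le x$ and $z\le z'$. Their cost is $4W+(V+1)(x-x'+z'-z)$ plus the sum of the values. This gives the first claim. If $F$ drones are full, then $4M\le4F+3(M+e-F)$, which gives the second.
\end{proof}

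\begin{theorem}\label{thm:hard}
Assume $P\ne NP$.
\begin{itemize}
\item[(a)] For no $\gamma>0$ does a polynomial time algorithm use at most $\OPT+\mathcal{O}(\OPT^{1-\gamma})$ drones on all instances with one duration.
\item[(b)] There is $\eps_0>0$ such that, for every $\xi>0$, no polynomial time algorithm uses at most $(1+\eps_0)\OPT+\mathcal{O}(1)$ drones on all instances whose durations are within a factor $1+\xi$ of each other.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Numerical three-dimensional matching is NP-complete~\cite{GJ}. We are given three lists of $t$ numbers from $\{1,\dots,V\}$ with total $tV$, and ask whether they split into triples of sum $V$ with one number from each list. For every $x\le N$, use the three lists as the values of $t$ heads $x$, $t$ links $(x,x)$ and $t$ tails $x$. Add $M=Nt$ fillers of value $0$. All durations equal $\ell$.

A yes-instance has $\OPT=M$. In a no-instance, each $x$ accounts for at most $t-1$ full drones, so $\OPT\ge M+N/3$ by Lemma~\ref{lem:lock}. If $N$ is a large enough polynomial in $t$, then $N/3$ exceeds the allowed error $\mathcal{O}((Nt)^{1-\gamma})$.

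(b) Consider formulas with exactly three literals per clause and exactly five occurrences of each variable. For some $\zeta>0$, it is NP-hard to distinguish satisfiable ones from those in which every assignment violates at least a $\zeta$ fraction of the clauses~\cite{Fe}.

Variable $x$ gets five heads, with values $a=0,\dots,4$. Clause $z$ gets three tails of value $50d$, one with $d=1$ and two with $d=0$. Suppose occurrence $i\in\{0,\dots,4\}$ of $x$ lies in clause $z$ and is satisfied by the truth value $s\in\{0,1\}$. It gets a link $(x,z)$ of value $5i+25s$. Each of these layers has $M$ deliveries, and there are $M/3$ clauses.

The sum $a+5i+25s+50d$ is at most $V=99$ and determines $(a,i,s,d)$. Call the sum \textit{legal} if $(a-i)\bmod5$ lies in $\{0,1\}$, and equals $s$ when $d=1$. Each filler has value $99$ minus a legal sum. We create one instance for each multiset of $M$ fillers that makes the total value of all deliveries $99M$. There are polynomially many such multisets. A large $\ell$ puts the durations within a factor $1+\xi$.

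Suppose the formula is satisfiable. If $x$ has truth value $u$, give its $i$-th link the head $(i+u)\bmod5$. In each clause, give the tail with $d=1$ to a true literal. All sums are legal, so one of the instances has $\OPT=M$.

Conversely, suppose one of the instances has a solution with $M+e$ drones. At most $12e$ deliveries lie outside full drones, and their total value is at most $1188e$. Hence at most $1188e$ full drones have total value below $99$. So all but $1191e$ links are \textit{good}, meaning that they lie in a full drone whose head, link and tail have a legal sum. If all five links of a variable are good, then $i\mapsto a$ is a bijection with $(a-i)\bmod 5\in\{0,1\}$. This difference is therefore constant, and we take it as the truth value. A clause whose variables are all of this kind is satisfied by the link that has its tail with $d=1$. At most $5\cdot1191e$ clauses remain. In a no-instance this forces $e\ge\zeta M/18000$, so $\eps_0=\zeta/20000$ works.
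\end{proof}

\section{Approximation Scheme}\label{sec:algo}

The scheme has two parts. Sections~\ref{sec:group} and~\ref{sec:core} show how to pack all but a small fraction of the deliveries when every drone serves a bounded number of them. Only this part uses the bound $k$ on the number of durations. Sections~\ref{sec:struct} and~\ref{sec:final} reduce a general instance to this case, on a \textit{core} of $\mathcal{O}(\OPT)$ deliveries.

From now on $B=1$, and $\mathcal{O}(\cdot)$ may hide dependence on all fixed parameters. We assume that the $2n$ endpoints are distinct. To arrange this, scale the times to integers, add $1/2$ to every duration, and translate $I_j$ by $j/(4n)$. This changes neither the conflicts nor the number of durations.

\subsection{Grouping the Deliveries}\label{sec:group}

Let $X\subseteq I$. For each duration, sort the intervals of $X$ with that duration by launching time, and cut the list into blocks, called \textit{groups}. The \textit{group graph} has one vertex per group. Two groups are adjacent if, among the pairs with one interval from each, some pair conflicts and some pair is compatible. The conflict graph may be dense, but the group graph breaks into small pieces. The reason is that translations commute: $r$ translations by $k$ durations give only polynomially many displacements.

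\begin{lemma}\label{lem:frag}
For all $k$ and $\beta>0$ there is $Q=Q(k,\beta)$ with the following property. From any group graph with at most $k$ durations, one can delete in polynomial time at most a $\beta$ fraction of the groups, so that every remaining component has at most $Q$ groups.
\end{lemma}
\begin{proof}
For a group $g$, let $\ell_g$ be its duration and $J_g$ the smallest segment containing its launching times. Groups of equal duration have disjoint segments. Intervals of $g$ and $g'$ launched at $a$ and $a'$ conflict exactly when $-\ell_{g'}\le a'-a\le\ell_g$. If $g$ and $g'$ are adjacent, then the segment $J_{g'}-J_g$ meets both this range and its complement. Hence $J_{g'}$ meets $J_g+\ell_g$ or $J_g-\ell_{g'}$.

We claim that every $K_h$-minor of depth $r$ satisfies
\begin{equation}\label{eq:minor}
h-1\le k(8r+3)^{k+1}.
\end{equation}
Order the groups by non-increasing length of $J_g$. Take the first vertex of each branch set, let $g$ be the last of these, and let $w$ be the length of $J_g$. For every other branch set, there is a path of at most $4r+1$ edges from $g$ to its first vertex, inside the two branch sets. Follow it until it first reaches a vertex $g'$ that precedes $g$. This vertex lies in the other branch set, so we obtain $h-1$ distinct vertices $g'$.

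The inner vertices of the path from $g$ to $g'$ have segments of length at most $w$. Therefore $J_{g'}$ meets $J_g+v+[-4rw,4rw]$, where $v$ is a signed sum of at most $4r+1$ durations. There are at most $(8r+3)^k$ such sums. For each of them we get a segment of length $(8r+1)w$. It meets at most $8r+3$ disjoint segments of length at least $w$, also when $w=0$. Summing over the $k$ durations proves~\eqref{eq:minor}.

Put $\alpha=1/(2k+5)$. Apply Theorem~\ref{thm:prs} to a subgraph on $N$ vertices, with $l=\lceil N^\alpha\rceil$ and with $h=\mathcal{O}((l\log N)^{k+1})$ large enough to violate~\eqref{eq:minor}. We get a separator of size $\mathcal{O}(N/l+(l\log N)^{2k+3})=\mathcal{O}(N^{1-\alpha})$. Remove such separators as long as some component has more than $Q$ vertices. Splitting a component of size $N$ costs $\mathcal{O}(N^{-\alpha})$ deletions per vertex, and the sizes of the components containing a given vertex fall geometrically. The total is $\mathcal{O}(Q^{-\alpha})$ per vertex, which is at most $\beta$ for large $Q$.
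\end{proof}

\subsection{Few Deliveries per Drone}\label{sec:core}

We now solve the following \textit{box problem}. We are given a set $X$ of $N$ intervals, an integer $K$ and $\rho$ types of boxes. Type $r$ has an allowed set $X_r\subseteq X$, a capacity $b_r$ and $M_r$ copies. A box of type $r$ can hold a compatible subset of $X_r$ with at most $K$ intervals and cost at most $b_r$. A \textit{filling} puts disjoint sets into the boxes.

The idea is to find two scales such that, for most pairs of intervals sharing a box, either the pair lies in one small cell or its compatibility is already visible at the coarse scale. We enumerate inside the cells and use linear grouping at the coarse scale.

\begin{lemma}\label{lem:box}
Fix $k,K,\rho$ and $\eta>0$. Suppose that $X$ has at most $k$ durations and that some filling covers $X$. Then one can find in polynomial time a filling that covers all but $\eta N+\mathcal{O}(1)$ intervals.
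\end{lemma}
\begin{proof}
Put $\beta=\eta/5$, $Q=Q(k,\beta)$ and $H=\lceil K^2/\beta\rceil$. We use constants $1=D_0,D_1,\dots,D_H$, where $D_{h+1}$ is a large multiple of $D_h$ specified at the end. At \textit{level} $h$, cut the list of each duration into groups of $D_h$ intervals, the last possibly smaller. There are at most $N/D_h+k$ groups, and level $h$ refines level $h+1$. Two intervals are \textit{$h$-far} if they lie in different groups of level $h$ with no conflict between these groups. A pair that is $(h+1)$-far is also $h$-far.

\textit{Choosing the level.}
Fix a filling that covers $X$. At most $NK$ pairs share a box. Each pair is $h$-far but not $(h+1)$-far for at most one $h$. So for some $h<H$ there are at most $NK/H$ such pairs. Empty the boxes containing them, which loses at most $\beta N$ intervals. The algorithm tries every $h$ and keeps the best result.

Apply Lemma~\ref{lem:frag} at levels $h$ and $h+1$, and drop the intervals of all deleted groups. This loses at most $2\beta N+\mathcal{O}(1)$ intervals. Two surviving intervals belong to the same \textit{cell} if their groups lie in the same component at both levels. A cell has at most $QD_h$ intervals. Two compatible intervals from different cells have distinct, non-adjacent groups at one of the two levels, so they are $h$-far. If they still share a box, they are therefore $(h+1)$-far.

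\textit{The linear program.}
A \textit{bundle} is a non-empty compatible set of at most $K$ intervals from one cell. Its \textit{shape} is the multiset that records, for each of its intervals, the group at level $h+1$ and the set of types that allow the interval. A bundle lies in one component of level $h+1$. So the number $\Psi$ of shapes satisfies
\begin{equation}\label{eq:shapes}
\Psi\le(N/D_{h+1}+k)(2^\rho Q+1)^K .
\end{equation}
A \textit{configuration} of type $r$ is a set of bundles whose union fits in a box of type $r$, and in which intervals from different bundles are $(h+1)$-far. It remains a configuration if a bundle is removed, or is replaced by a bundle of the same shape and no greater cost.

Introduce a variable $y_{C,\pi}\ge0$ for every cell $C$ and every family $\pi$ of disjoint bundles in $C$, possibly empty. Introduce $z_{r,S}\ge0$ for every configuration $S$ of type $r$. Maximize $\sum_A|A|\mu_A$, summed over all bundles $A$, subject to
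\begin{align*}
&\textstyle\sum_\pi y_{C,\pi}=1 &&\text{for each cell }C,\\
&\textstyle\sum_S z_{r,S}\le M_r &&\text{for each type }r,\\
&\textstyle\mu_A=\sum_{C,\,\pi\ni A}y_{C,\pi}=\sum_{r,\,S\ni A}z_{r,S} &&\text{for each bundle }A.
\end{align*}
This program has polynomial size. Splitting the remaining boxes of our filling by cells shows that its value is at least $(1-3\beta)N-\mathcal{O}(1)$. Compute an optimal solution, and call $\mu_A$ the \textit{mass} of $A$. Each mass is at most $1$, and the total mass is at most $N$.

\textit{Rounding.}
Put $\theta=(QD_h+K+K^2)/\beta$. Sort the bundles of each shape by non-increasing cost. Cut each list into \textit{classes}, closing a class as soon as its mass reaches $\theta$. Every class $\gamma$ has mass $\mu_\gamma<\theta+1$, and all but the last class of a shape have mass at least $\theta$. The number of classes is $\Gamma\le N/\theta+\Psi$. The objective depends only on the class masses. We round $y$ and $z$ separately, using only these masses.

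First take a basic solution $y\ge0$ of the cell equations together with the $\Gamma$ equations that prescribe the class masses. Every cell has a positive variable, so at most $\Gamma$ cells have more than one. Each other cell chooses one family, whose bundles we call \textit{selected}. The selected bundles are disjoint, and class $\gamma$ contains at most $\mu_\gamma$ of them. The number of intervals they cover is at least the value of the program minus $\Gamma QD_h$.

Next take a basic solution $z\ge0$ of the $\rho$ type constraints together with the $\Gamma$ equations for the class masses. It has at most $\Gamma+\rho$ positive entries. Round them down, and assign the resulting configurations to boxes. Each bundle in each of these boxes provides a \textit{place} of its class. If class $\gamma$ has $p_\gamma$ places, then $p_\gamma\le\mu_\gamma$ and $\sum_\gamma(\mu_\gamma-p_\gamma)\le K(\Gamma+\rho)$.

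Fill as many places of each class $\gamma$ as possible with selected bundles from the next class of the same shape, and leave the other places empty. By the replacement property, this is a filling. The next class has mass below $\mu_\gamma+1$, so at most $1+\mu_\gamma-p_\gamma$ of its selected bundles get no place. The first class of each shape has at most $\theta+1$ selected bundles. Altogether, rounding loses at most
\[
(QD_h+K+K^2)\Gamma+K(\theta+1)\Psi+K^2\rho
\]
intervals. This is at most $\beta N+(\beta\theta+K\theta+K)\Psi+K^2\rho$. The coefficient of $\Psi$ does not depend on $D_{h+1}$. By~\eqref{eq:shapes}, we can choose $D_{h+1}$ so that the middle term is at most $\beta N+\mathcal{O}(1)$. The total loss is at most $5\beta N+\mathcal{O}(1)$.
\end{proof}

\subsection{A Structured Solution}\label{sec:struct}

Let $\eps=1/q$ for an integer $q\ge40$, and put
\[
\sigma=\eps^2/2,\qquad\delta=\sigma/(2q+3),\qquad K=q+2q^3 .
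\]
In this subsection $m=\OPT$ exceeds a sufficiently large constant. The two lemmas here are existence statements, and they hold for arbitrary durations.

The endpoints divide the line into $2n+1$ open pieces. Fix one \textit{cut point} in each piece. A \textit{grid} is a set of cut points that includes the first and the last. Its \textit{windows} are the closed segments between consecutive grid points. For any $N$ endpoints and any integer $g\ge1$, some grid of at most $N/g+2$ points has at most $g$ of these endpoints in each window.

Let $L$ consist of the $\min(n,q^2m)$ costliest intervals, with ties broken by index. Since $c(I)\le m$, every interval outside $L$ costs at most $\eps^2$. The \textit{core} $X(P)$ of a grid $P$ consists of $L$ and all intervals that contain a point of $P$. Since $\omega(I)\le m$, it has at most $(q^2+|P|)m$ intervals.

\begin{lemma}\label{lem:split}
There are a grid $P$ of size $\mathcal{O}(1)$ and a solution with at most $(1+33\eps)m$ drones with the following properties. The assignment of each drone $i$ splits into an \emph{exact part} $E_i$ and a \emph{flexible part} $F_i$, such that
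\begin{itemize}
\item[(i)] $E_i\subseteq X(P)$ and $|E_i|\le K$;
\item[(ii)] some union $U_i$ of windows of $P$ contains every interval of $E_i$ and meets no interval of $F_i$;
\item[(iii)] $c(E_i)+(1+\sigma)c(F_i)\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
Start from an optimal solution. In three steps we move intervals to a set $Z$, which is then given to new drones.

\textit{Step 1: spare capacity.}
Rank the intervals of drone $i$ by non-increasing cost. Let $E_i$ be the first $q$ of them, or all if there are fewer. Let $F_i$ be the rest, and put $f_i=c(F_i)$. Choose $u_i\in\{1,\dots,q\}$ uniformly and independently, and \textit{mark} the ranks congruent to $u_i$ modulo $q$. Each interval is marked with probability $\eps$. The marked interval in a block of $q$ ranks costs at least as much as any interval of the next block. So the marked cost $w_i$ of drone $i$ is at least $\eps f_i$.

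Call an interval \textit{crowded} if more than $2\eps m$ marked intervals of other drones contain its launching time. By Chebyshev's inequality this has probability at most $1/(\eps m)$, whatever the choice for its own drone. Call drone $i$ \textit{bad} if its marked crowded intervals cost more than $w_i/2$. By Markov's inequality, the expected number of bad drones is at most $2q$. The expected total marked cost is at most $\eps m$. Fix an outcome with at most $6q$ bad drones and marked cost at most $3\eps m$.

Move to $Z$ all marked intervals that are not crowded, and all intervals of bad drones. For large $m$ we have
\[
\omega(Z)\le2\eps m+1+6q\le3\eps m,\qquad c(Z)\le3\eps m+6q\le4\eps m .
\]
Every drone that is not bad has lost cost at least $\eps f_i/2$, so (iii) holds. If $f_i>\eps$, then the drone now has cost at most $1-\sigma$. In this case we declare all its intervals flexible, and (iii) still holds. Thus $E_i\ne\emptyset$ implies $c(F_i)\le\eps$.

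\textit{Step 2: exact intervals lie in the core.}
Take a grid $P_0$ of size $\mathcal{O}(1)$ with at most $\eps m$ launching times of exact intervals per window. Move to $Z$ the exact intervals outside $X(P_0)$. Each lies inside one window and costs at most $\eps^2$, and there are at most $qm$ of them. So $\omega(Z)$ and $c(Z)$ each grow by at most $\eps m$.

\textit{Step 3: separating the two parts.}
From every exact interval $x_0$ of every drone, start a \textit{walk} to the right. The walks proceed together in rounds $s=1,\dots,q^2$. In round $s$, choose a grid $P_s$ of size $\mathcal{O}(1)$ in which each window has at most $\eps^3m$ right endpoints of the current intervals $x_{s-1}$. For each walk, let $p_s$ be the first point of $P_s$ to the right of $x_{s-1}$. If an interval of the same drone contains $p_s$, call it $x_s$ and continue. Otherwise the walk stops in round $s$. Define walks to the left symmetrically, with their own grids. Let $P$ be the union of all these grids and $P_0$.

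Now choose $v_i\in\{1,\dots,q^2\}$ uniformly and independently for each drone $i$. Truncate each of its walks at round $s^*$, which is $v_i$ or the stopping round, whichever comes first. The walk \textit{ends} at $p_{s^*}$, and $x_1,\dots,x_{s^*-1}$ are its \textit{inner} intervals. For each $x_0\in E_i$, take the segment between the ends of its two walks. Let $U_i$ be the union of these segments.

Make all inner intervals exact. Move to $Z$ all other flexible intervals of drone $i$ that meet $U_i$. Then (ii) holds, and (iii) is preserved. A drone has at most $2q$ walks, and every inner interval contains a point of $P$, so (i) holds.

Only drones with $c(F_i)\le\eps$ lose intervals in this step, so $c(Z)$ grows by at most $\eps m$. A moved interval is of one of two kinds: it lies strictly between $x_{s-1}$ and $p_s$ in some walk, or it equals $x_{v_i}$ in some walk.

If an interval of the first kind contains a time $t$, then its drone owns one of the at most $\eps^3m$ counted endpoints in the window of $P_s$ around $t$. There are $2q^2$ such grids, so at most $2\eps m$ intervals of the first kind contain $t$.

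A walk visits an interval at most once. Hence a given interval is of the second kind with probability at most $2q/q^2=2\eps$. The at most $m$ intervals containing $t$ belong to different drones. By Hoeffding's inequality, more than $3\eps m$ of them are of the second kind with probability at most $e^{-2\eps^2m}$. We only need to check the launching times of the at most $2q^3m$ visited intervals. For large $m$, some outcome passes all these checks, and we fix it.

In total, $\omega(Z)\le9\eps m$ and $c(Z)\le6\eps m$. Lemma~\ref{lem:clean} packs $Z$ into at most $33\eps m$ new drones. A new drone of cost at most $1/2$ is entirely flexible, with $U_i=\emptyset$. Any other new drone serves a single interval, which lies in $L$. We make it exact and let $U_i$ be the union of all windows.
\end{proof}

Write $X=X(P)$, and let $\kappa$ be an integer depending only on $\eps$ with $|X|\le\kappa m$. Put $\Lambda=2\kappa q+3/\delta+1$.

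\begin{definition}[Template]
{\em A \textit{template} consists of a union $U$ of windows of $P$, a number $b\le1$ that is the cost of some set of at most $K$ intervals, and at most $\Lambda$ \textit{slots}. Put $f=(1-b)/(1+\sigma)$. Each slot has
\begin{itemize}
\item a \textit{span}, which is an open segment between two cut points;
\item a \textit{bound} $\lambda>0$, which is an integer multiple of $\delta f/\Lambda$;
\item a \textit{sort}, which is \textit{core}, \textit{single} or \textit{bulk}.
\end{itemize}
The spans are disjoint, the bounds sum to at most $(1+\delta)f$, and each bulk slot has $\lambda\le2\delta f$.}
\end{definition}

An interval \textit{fits} a slot if it lies in the span, avoids $U$, costs at most $\lambda$, and belongs to $X$ exactly when the slot is a core slot. A compatible set \textit{follows} the template if it splits into an exact part and one set per slot, all possibly empty, as follows. The exact part consists of at most $K$ intervals of $X$ inside $U$, of total cost at most $b$. The set of a slot consists of fitting intervals of total cost at most $\lambda$, and has at most one interval unless the slot is bulk.

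There are only polynomially many templates. The next lemma shows that a constant number of them suffice.

\begin{lemma}\label{lem:temp}
There are a constant $T$, depending only on $\eps$, and a list of at most $T$ templates, such that $I$ splits into at most $(1+36\eps)m$ compatible sets, each following a template of the list.
\end{lemma}
\begin{proof}
We modify the solution of Lemma~\ref{lem:split} three times, adding at most $\eps m$ drones each time.

First, let $g=\lfloor\eps m/2^{|P|}\rfloor$. For each $U$, number the drones with $U_i=U$ by non-decreasing $c(E_i)$, and form batches of $g$ consecutive drones. Let $b_i$ be the largest cost of an exact part in the batch of $i$. Replace the flexible part of drone $i$ by that of drone $i+g$, or by the empty set if there is no such drone. Since $b_i\le c(E_{i+g})$, the new flexible part costs at most $(1-b_i)/(1+\sigma)$. The flexible parts of the first batch go to new drones with $U=\emptyset$ and $b=0$. Every drone now has one of $\mathcal{O}(1)$ pairs $(U,b)$, and its flexible part costs at most the corresponding $f$.

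Second, while a flexible part has more than $\kappa q$ intervals of $X$, move $\kappa q$ of them to the flexible part of a new drone with the same pair $(U,b)$. This happens at most $|X|/(\kappa q)\le\eps m$ times.

Now read each flexible part in time order and cut it into \textit{pieces}. An interval of $X$ is a core piece. Any other interval of cost above $\delta f$ is a single piece. Cut each remaining maximal run greedily into bulk pieces, closing a piece as soon as its cost exceeds $\delta f$. There are at most $\kappa q+1/\delta$ core and single pieces, and at most one more run than that. At most $1/\delta$ bulk pieces are not the last of their run. So there are at most $\Lambda$ pieces. The bound of a piece is its cost rounded up to a multiple of $\delta f/\Lambda$. These bounds satisfy the conditions for a template. The \textit{pattern} of a drone is its pair $(U,b)$ together with its sequence of sorts and bounds. At most $\Pi=\mathcal{O}(1)$ patterns occur.

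Third, we reduce the number of spans. Let $g'=\lfloor\eps m/(\Pi\Lambda)\rfloor$. Consider a pattern with $M\le 2m$ drones and $r\ge1$ pieces. For each $s<r$ separately, order these drones by the first cut point after their $s$-th piece. For each $a\le M-g'$, join piece $s$ of the $a$-th drone to piece $s+1$ of the $(a+g')$-th drone. One of the numbers $a,\dots,a+g'$ is a multiple of $g'$, and the cut point of that drone lies between the two joined pieces. For each $s$, only $M/g'=\mathcal{O}(1)$ cut points are used in this way.

The joins partition the pieces into chains. At most $g'$ chains start at any position other than the first, so there are at most $M+\Lambda g'$ chains. Each chain is compatible and avoids $U$, and its sorts and bounds form a subsequence of the pattern. Give the chains to the $M$ drones and to at most $\Lambda g'$ new drones, as their flexible parts. The cut points at the joins, with the first and last cut point of the line, define the spans. Only $\mathcal{O}(1)$ templates arise.
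\end{proof}

\subsection{The Algorithm}\label{sec:final}

Algorithm~\ref{algo} guesses the templates and the number $M_\tau$ of drones that follow each template $\tau$. After this guess, the core and the other intervals can be packed independently. Put $\eta=\eps/(T+\kappa)$, and let $m_0$ be a large constant depending on $k$ and $\eps$.

\begin{algorithm}[t]
\caption{\textsc{SchemeForDDP}}\label{algo}
\DontPrintSemicolon
\For{$m\gets\omega(I)$ \KwTo $n$}{
\eIf{$m<m_0$}{run the algorithm of Lemma~\ref{lem:small}\;}{
\ForEach{grid $P$ within the size bound of Lemma~\ref{lem:split}, list of at most $T$ templates, and counts with $\sum_\tau M_\tau\le(1+36\eps)m$}{
pack $X=X(P)$ into boxes (Lemma~\ref{lem:box})\;
assign $I\setminus X$ to slots (Lemma~\ref{lem:assign})\;
assemble the drones (Lemma~\ref{lem:assemble})\;
give each unpacked interval of $X$ its own drone\;
}}}
\textbf{return} the best feasible solution found\;
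\end{algorithm}

\vspace{1mm}
\noindent\textit{Description of Algorithm~\ref{algo}:}
Each template $\tau$ gives one box type for its exact part, with capacity $b$, which allows the intervals of $X$ inside $U$. It also gives one box type for each core slot, with capacity $\lambda$, which allows the fitting intervals. Each of these types has $M_\tau$ copies.

Each interval outside $X$ is assigned to a single or bulk slot that it fits, in one of the templates. At this stage no drone is chosen for it. Its \textit{weight} is $1$ in a single slot and $c_j/\lambda$ in a bulk slot. If a slot receives the set $Y$, its \textit{demand} is the maximum of $\omega(Y)$ and the total weight of $Y$.

For the guess given by Lemmas~\ref{lem:split} and~\ref{lem:temp}, some filling covers $X$, and some assignment gives each slot of each $\tau$ demand at most $M_\tau$. A guess on which a step fails is skipped.

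\begin{lemma}\label{lem:assign}
Suppose some assignment of $I\setminus X$ gives each slot of each $\tau$ demand at most $M_\tau$. Then one can find in polynomial time an assignment with demands at most $M_\tau+\eta m$.
\end{lemma}
\begin{proof}
There are at most $\rho=T\Lambda$ slots. Each has one constraint for its weight and one for each launching time. All coefficients lie in $[0,1]$, and all right-hand sides are at most $2m$.

If $m>6\eta^{-2}\ln(2\rho(n+1))$, solve the linear relaxation and assign the intervals independently according to it. By the Chernoff bound, a given constraint is exceeded by more than $\eta m$ with probability at most $e^{-\eta^2m/6}$. These bounds sum to less than $1/2$. The method of conditional probabilities, applied to the Chernoff estimators~\cite{Ra}, finds a good assignment deterministically.

Otherwise $m=\mathcal{O}(\log n)$. Round the weights down to multiples of $\eta/n$, which changes each total by at most $\eta$. Use dynamic programming in order of launching time. A state records the rounded weight of each slot and the slots of the at most $m$ intervals containing the current launching time. There are $\rho^m n^{\mathcal{O}(1)}=n^{\mathcal{O}(1)}$ states, and they suffice to check all constraints.
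\end{proof}

\begin{lemma}\label{lem:assemble}
Let $M'=M_\tau+\lceil\eta m\rceil$. Given a filling and an assignment as in Lemma~\ref{lem:assign}, the intervals in the boxes and slots of $\tau$ can be packed into $\lceil(1+\eps)M'\rceil$ drones in polynomial time.
\end{lemma}
\begin{proof}
Give each drone at most one box of each type and at most one interval of each single slot.

Next treat the bulk slots one at a time. The intervals of a bulk slot cost at most $M'\lambda$ in total and split into $M'$ colour classes. Cut each class greedily, closing a part as soon as its cost exceeds $q\lambda$. This gives at most $M'+\eps M'$ parts, each of cost at most $(q+1)\lambda\le2(q+1)\delta f$. Add empty parts so that there is one for each drone. Match the parts, in decreasing order of cost, to the drones, in increasing order of the bulk cost received so far.

If $a\le a'$ and $p\ge p'$, then $|(a+p)-(a'+p')|\le\max(a'-a,\,p-p')$. So the bulk costs of two drones never differ by more than $2(q+1)\delta f$. Their final average is at most the sum of the bulk bounds. Hence every drone has cost at most
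\[
b+(1+\delta)f+2(q+1)\delta f=b+(1+\sigma)f=1 .
\]
Its exact part lies in $U$. Its other sets avoid $U$ and lie in disjoint spans. So its assignment is feasible.
\end{proof}

It remains to handle a small optimum.

\begin{lemma}\label{lem:small}
For fixed $m$, if $\OPT\le m$, then a solution with at most $m+1$ drones can be found in polynomial time.
\end{lemma}
\begin{proof}
In an optimal solution, call a drone \textit{busy} if it serves at least $2m$ intervals. Its \textit{candidates} are those of ranks $m+1,\dots,2m$ by non-increasing cost. Each candidate costs at most $1/m$. Repeatedly pick the candidate that ends first, and delete all candidates of its drone and all candidates that conflict with it. Every other drone loses at most one candidate per step. So we pick one interval from each busy drone, and the picked intervals form a feasible set. Give them to an extra drone.

Guess the picked intervals and the $2m$ costliest intervals of every drone, or all its intervals if it is not busy. Suppose busy drone $i$ gave up an interval of cost $s_i$. Then it has spare capacity at least $s_i$, and each of its unguessed intervals costs at most $s_i$. Allow it only intervals of cost at most $s_i$ that are compatible with the guessed intervals it keeps. For this drone, round their costs up to multiples of $s_i/n$. The optimal completion remains feasible, and the rounded load takes at most $n^2+1$ values. A dynamic program in order of launching time finds a completion. For each drone, it stores the rounded load and the last unguessed interval assigned.
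\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $k$ and $\eps>0$, there is a deterministic polynomial time algorithm that uses at most $(1+\eps)\OPT+1$ drones on every instance of DDP with at most $k$ distinct durations.
\end{theorem}
\begin{proof}
A guess of Algorithm~\ref{algo} consists of $\mathcal{O}(1)$ choices from sets of polynomial size, and every step takes polynomial time. Consider the iteration $m=\OPT$. If $m<m_0$, then Lemma~\ref{lem:small} gives at most $m+1$ drones.

Otherwise, take the guess given by Lemmas~\ref{lem:split} and~\ref{lem:temp}. There are at most $T(\Lambda+1)$ box types, so Lemma~\ref{lem:box} leaves at most $\eta\kappa m+\mathcal{O}(1)$ core intervals unpacked. By Lemmas~\ref{lem:assign} and~\ref{lem:assemble}, the number of drones is at most
\begin{align*}
&(1+\eps)\big((1+36\eps)m+\eta Tm\big)+\eta\kappa m+\mathcal{O}(1)\\
&\qquad\le(1+\eps)(1+37\eps)m+\mathcal{O}(1)\le(1+40\eps)m,
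\end{align*}
provided that $m_0$ is large enough. Running the algorithm with accuracy at most $\eps/40$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor}
For every fixed $\eps>0$, bin packing with a proper interval or a threshold conflict graph can be solved in polynomial time with at most $(1+\eps)\OPT+1$ bins.
\end{corollary}
\begin{proof}
A proper interval graph has a representation by intervals of one length, computable in polynomial time~\cite{CKNOS}. A threshold graph consists of a clique and an independent set $u_1,u_2,\dots$, where each clique vertex is adjacent to a prefix $u_1,\dots,u_a$ of the independent set. Represent $u_i$ by $[2i,2i+1]$ and such a clique vertex by $[2a-2n,2a]$. In both cases Theorem~\ref{thm:main} applies with $k\le2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

DDP has an APTAS for every fixed number of flight durations, with arbitrary launching times and costs. Unless $P=NP$, this fails when the durations are merely close to each other, and the logarithmic additive error of bin packing is out of reach even for one duration.

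The scheme is not practical, since both its constants and its exponent are very large. We do not know whether the running time can be reduced to $f(k,\eps)$ times a fixed polynomial. The bound on the number of durations is used only to obtain the nested groupings of Lemma~\ref{lem:box} and their separators. Finding such groupings for other families of intervals is a natural way to extend the scheme.

\begin{thebibliography}{99}

\bibitem{BN} T. Bacci and S. Nicoloso. 2017. On the benchmark instances for the bin packing with conflicts. arXiv:1706.03526.

\bibitem{BEK} N. Bansal, M. Eli\'a\v{s}, and A. Khan. 2016. Improved approximation for vector bin packing. In \emph{Proc. SODA}.

\bibitem{BS} F. Betti Sorbelli, F. Cor\`o, S. K. Das, L. Palazzetti, and C. M. Pinotti. 2022. Greedy algorithms for scheduling package delivery with multiple drones. In \emph{Proc. ICDCN}.

\bibitem{BKTW} \'E. Bonnet, E. J. Kim, S. Thomass\'e, and R. Watrigant. 2022. Twin-width I: tractable FO model checking. \emph{J. ACM} 69.

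\bibitem{CKNOS} D. G. Corneil, H. Kim, S. Natarajan, S. Olariu, and A. P. Sprague. 1995. Simple linear time recognition of unit interval graphs. \emph{Inform. Process. Lett.} 55.

\bibitem{DKS} I. Doron-Arad, A. Kulik, and H. Shachnai. 2021. An APTAS for bin packing with clique-graph conflicts. In \emph{Proc. WADS}. arXiv:2011.04273.

\bibitem{DS} I. Doron-Arad and H. Shachnai. 2023. Approximating bin packing with conflict graphs via maximization techniques. arXiv:2302.10613.

\bibitem{DMN} Z. Dvo\v{r}\'ak, R. McCarty, and S. Norin. 2021. Sublinear separators in intersection graphs of convex shapes. \emph{SIAM J. Discrete Math.} 35.

\bibitem{EL} L. Epstein and A. Levin. 2008. On bin packing with conflicts. \emph{SIAM J. Optim.} 19.

\bibitem{Fe} U. Feige. 1998. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45.

\bibitem{FL} W. Fernandez de la Vega and G. S. Lueker. 1981. Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica} 1.

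\bibitem{GJ} M. R. Garey and D. S. Johnson. 1979. \emph{Computers and Intractability}. W. H. Freeman.

\bibitem{HR} R. Hoberg and T. Rothvoss. 2017. A logarithmic additive integrality gap for bin packing. In \emph{Proc. SODA}.

\bibitem{JM} S. Jana and P. S. Mandal. 2023. Approximation algorithms for drone delivery packing problem. In \emph{Proc. ICDCN}. arXiv:2208.14304.

\bibitem{JM2} S. Jana and P. S. Mandal. 2026. Approximating energy-constrained drone delivery packing problem for last-mile logistics. arXiv:2604.23015.

\bibitem{Ja} K. Jansen. 1999. An approximation scheme for bin packing with conflicts. \emph{J. Comb. Optim.} 3.

\bibitem{JO} K. Jansen and S. \"Ohring. 1997. Approximation algorithms for time constrained scheduling. \emph{Inform. and Comput.} 132.

\bibitem{LST} J. K. Lenstra, D. B. Shmoys, and \'E. Tardos. 1990. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.} 46.

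\bibitem{LT} R. J. Lipton and R. E. Tarjan. 1980. Applications of a planar separator theorem. \emph{SIAM J. Comput.} 9.

\bibitem{MC} C. C. Murray and A. G. Chu. 2015. The flying sidekick traveling salesman problem: optimization of drone-assisted parcel delivery. \emph{Transp. Res. Part C} 54.

\bibitem{PRS} S. Plotkin, S. Rao, and W. D. Smith. 1994. Shallow excluded minors and improved graph decompositions. In \emph{Proc. SODA}.

\bibitem{Ra} P. Raghavan. 1988. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. System Sci.} 37.

\end{thebibliography}

\end{document}
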